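# Linear functionals of Dirichlet processes along the Fleming–Viot diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feigin and Tweedie showed that a Dirichlet process with parameter $\alpha$ integrates $|g|$ a.s. if and only if $\alpha$ integrates $\log(1+|g|)$. By following the stationary Fleming–Viot diffusion $\{P_t\}$, each of whose states is such a Dirichlet process, we find for every compact set of times the exact moment condition under which $\int|g|\,dP_t$ is bounded on that set. For a single time it is the logarithmic condition, and for an interval it is integrability of $g$. We also characterize the analytic sets which contain times where the functional is infinite, and we give an integral test for the Hausdorff measure of these times, for concave gauges satisfying a regularity condition.

## 1. *Introduction*

Let $\alpha$ be a finite measure of mass $M>0$ on a complete separable metric space $\Xi$. Let $\Delta(\alpha)$ be the law, on the space $\Pi(\Xi)$ of probability measures, of Ferguson's Dirichlet process [**11**] with parameter $\alpha$. For a real Borel function $g$, Feigin and Tweedie [**10**, theorem 4] proved that $\int|g|\,dP$ is finite a.s. $[\Delta(\alpha)]$ when
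$$\int\log(1+|g|)\,d\alpha<\infty, \tag{1}$$
and is infinite a.s. otherwise. Doss and Sellke [**6**] had found the corresponding test for the tails of $P$ on the line. Later work supplied the distribution of the functional (Cifarelli and Regazzini [**5**]) and finiteness criteria for perpetuities (Goldie and Maller [**12**]) and for normalized random measures with independent increments (Regazzini *et al.* [**16**]). Pitman [**15**] surveys random means in general. These criteria all concern a single random measure or series.

Here we ask when the functional is finite for a whole continuum of Dirichlet processes at once. Our starting point is the Fleming–Viot diffusion with parent-independent mutation. Writing $\mu(f)=\int f\,d\mu$, this is the continuous Markov process in $\Pi(\Xi)$ for which, for each $s$ and each bounded continuous $f$,
$$N_t(f)=P_t(f)-P_s(f)-\tfrac12\int_s^t\{\alpha(f)-MP_v(f)\}\,dv\qquad(t\ge s) \tag{2}$$
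is a martingale with quadratic variation $\int_s^t\{P_v(f^2)-P_v(f)^2\}\,dv$. This martingale problem is well posed, and the process is reversible with stationary law $\Delta(\alpha)$ (Ethier [**7**], Ethier and Kurtz [**9**]). Until Section 5 we take the stationary version $\{P_t:t\in\mathbb R\}$.

Let $K\subset\mathbb R$ be compact and non-empty, with Lebesgue measure $|K|$. Let $\ell_1,\ell_2,\dots$ be the lengths of the bounded components of its complement, and put
$$\Psi_K(v)=\log(1+v)+|K|\,v+\sum_j\log(1+\ell_jv)\qquad(v\ge0). \tag{3}$$
Our main result, Theorem 3, is that $\sup_{t\in K}P_t(|g|)$ is a.s. finite or a.s. infinite according as $\int\Psi_K(|g|)\,d\alpha$ is finite or infinite. The theorem of Feigin and Tweedie is the case in which $K$ is a point. Both halves are proved in a stronger form, which also makes the test of Doss and Sellke uniform in time.

We then study the set of exceptional times
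$$\mathcal E=\{t:P_t(|g|)=\infty\}.$$
Under (1) this set is a.s. Lebesgue null, but it is empty only if $g$ is $\alpha$-integrable. Theorem 4 determines which analytic sets it meets. Theorem 5 gives a test for its Hausdorff measure for concave gauges, the convergence half requiring a regularity condition. In particular, for $0<q<1$, the set $\mathcal E$ has zero $(1-q)$-dimensional measure precisely when $\int|g|^q\,d\alpha<\infty$. Theorem 6 extends these results, at positive times, to an arbitrary starting point.

Questions of this type were posed for random walks by Benjamini *et al.* [**1**]. The closest results in form are those of Khoshnevisan *et al.* [**13**, theorems 2.1 and 2.5] on dynamical Gaussian walks, and our Theorems 3 and 4 are modelled on their two statements. For the Fleming–Viot process, Schmuland [**17**] and Berestycki *et al.* [**3**] studied a different kind of exceptional time, at which there are only finitely many atoms. That integrability of $g$ suffices for finiteness at all times is an easy consequence of (2) and Doob's inequality. We know of no earlier version of the converse, or of the tests for general sets of times.

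## 2. *Martingale estimates*

We first note that (2) holds, with $t\mapsto P_t(f)$ a.s. continuous, for every bounded Borel $f$. Indeed, suppose that it holds on a linear space of functions and that $f_n$ in this space tend to $f$ boundedly and pointwise. By Doob's inequality $P_t(f_n)$ converges in probability, uniformly on compact intervals, and by dominated convergence the limit is $P_t(f)$ for every $t$. Induction over the Baire classes gives the assertion. (The facts we quote about the process are often stated for compact $\Xi$. The general case follows by embedding $\Xi$ as a Borel set in a compact metric space, since by (2) the complement of $\Xi$ never receives mass.)

Let $B_0=\{|g|\le1\}$ and $B_k=\{2^{k-1}<|g|\le2^k\}$ for $k\ge1$. Put
$$a_k=\alpha(B_k),\qquad X_k(t)=P_t(B_k),\qquad G_t=\sum_{k\ge0}2^kX_k(t).$$
Then $P_t(|g|)\le G_t\le1+2P_t(|g|)$. The $X_k$ are continuous, so the sets $U_\lambda=\{t:G_t>\lambda\}$ are open, and $\mathcal E=\bigcap_nU_n$. If $\Psi$ is increasing and concave with $\Psi(0)=0$, then
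$$\int\Psi(|g|)\,d\alpha<\infty\iff\sum_ka_k\Psi(2^k)<\infty. \tag{4}$$

Throughout this section $r:[s,T]\to[0,\infty)$ is a non-random function with $|r(t)-r(t')|\le|t-t'|$, and
$$u_k(t)=\frac1{2^{-k}+r(t)},\qquad Y_k=u_kX_k.$$
These weights satisfy $u_k'=-r'u_k^2$ a.e. They are suggested by the classical Riccati equation for the Laplace transform of Feller's branching diffusion. With $N_k=N(1_{B_k})$, (2) gives
$$dY_k=\{-r'u_k^2X_k+\tfrac12a_ku_k-\tfrac12MY_k\}\,dt+u_k\,dN_k,\qquad d\langle N_j,N_k\rangle=(\delta_{jk}X_k-X_jX_k)\,dt. \tag{5}$$

For a finite set $F$ of indices write $Y=\sum_FY_k$, $Z=\sum_Fu_k^2X_k$ and $b=\sum_Fa_ku_k$. Then $d\langle Y\rangle=(Z-Y^2)\,dt$. By Itô's formula, $e^{-2Y}$ is the sum of a martingale and the time integral of the drift
$$e^{-2Y}\{2(1+r')Z-b+MY-2Y^2\}. \tag{6}$$

**LEMMA 1.** *For $n\ge0$ and $\lambda>0$,*
$$\mathbb P\Big(\sup_{s\le t\le T}\sum_{k\ge n}Y_k(t)>\lambda\Big)\le\frac{e^{T-s}}{1-e^{-2\lambda}}\sum_{k\ge n}a_k\Big\{\frac{2u_k(s)}M+\int_s^Tu_k\,dt\Big\}.$$

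*Proof.* By monotone convergence it is enough to treat a finite set $F$ of indices. Let $V=1-e^{-2Y}$. Since $1+r'\ge0$ and $2Y^2\le e^{2Y}-1$, (6) shows that the drift of $V$ is at most $b+V$. Hence
$$e^{-(t-s)}V_t+\int_t^Te^{-(v-s)}b(v)\,dv$$
is a non-negative supermartingale. Its initial expectation is at most $2\mathbb EY(s)+\int_s^Tb\,dv$, and $\mathbb EX_k(s)=a_k/M$. It exceeds $e^{-(T-s)}(1-e^{-2\lambda})$ whenever $Y>\lambda$, so the maximal inequality gives the result. ∎

In the opposite direction we show that a single term becomes large.

**LEMMA 2.** *Suppose that $r(T)>0$ and $\sum_ka_k\int_s^Tu_k\,dt=\infty$. Then $\sup_k\sup_{s\le t\le T}Y_k(t)=\infty$ a.s.*

*Proof.* Fix $\lambda>0$ and $n$, and take $F=\{0,\dots,n\}$. Let $\tau$ be the minimum of $T$ and $\inf\{t\ge s:\max_FY_k(t)>\lambda\}$. Put
$$V=\tfrac16\sum_F(e^{6Y_k}-1),\qquad W=\sum_Fe^{6Y_k}u_k^2X_k.$$
By (5) the drift of $V$ is
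$$\sum_Fe^{6Y_k}\Big[\tfrac12a_ku_k+X_k\{(3-r')u_k^2-3u_kY_k-\tfrac12Mu_k\}\Big].$$
Before $\tau$ the expression in braces is at least
$$2u_k^2-(3\lambda+\tfrac12M)u_k\ge u_k^2-c,\qquad c=\tfrac14(3\lambda+\tfrac12M)^2.$$
As $\sum X_k\le1$, the drift of $V$ is then at least $\tfrac12b+W-ce^{6\lambda}$. Also, before $\tau$,
$$d\langle V\rangle\le\sum_Fe^{12Y_k}u_k^2X_k\,dt\le e^{6\lambda}W\,dt.$$
Take $\epsilon=2e^{-6\lambda}$, so that $-\epsilon W+\tfrac12\epsilon^2e^{6\lambda}W=0$. By Itô's formula,
$$\exp\Big\{-\epsilon V_t+e^{-6\lambda}\int_s^tb\,dv-2c(t-s)\Big\},$$
stopped at $\tau$, is a supermartingale with initial value at most $1$.

Let $H$ be the event that $Y_k(t)\le\lambda$ for all $k$ and all $t\in[s,T]$. On $H$ we have $\tau=T$ and
$$V_T\le e^{6\lambda}\sum_FY_k(T)\le e^{6\lambda}/r(T).$$
Therefore
$$\mathbb P(H)\le\exp\Big\{\frac2{r(T)}+2c(T-s)-e^{-6\lambda}\sum_{k\le n}a_k\int_s^Tu_k\,dt\Big\}.$$
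Letting $n\to\infty$ gives $\mathbb P(H)=0$, and $\lambda$ was arbitrary. ∎

A large value of $Y_k(t)$ usually keeps $2^kX_k$ large for a further time $r(t)$.

**LEMMA 3.** *Let $D\subset[s,T]$ be closed and $\lambda\ge M/2$. Let $H_1$ be the event that $Y_k(t)\ge2\lambda$ for some $k$ and some $t\in D$. Let $H_2$ be the event that, for some $k$ and some $t\in D$, we have $2^kX_k>\lambda$ throughout $[t,t+r(t)]$. Then $\mathbb P(H_1\setminus H_2)\le e^{-2\lambda}$.*

*Proof.* Let $\tau_n$ be the first time in $D$ at which $\max_{k\le n}Y_k\ge2\lambda$, with $\tau_n=\infty$ if there is none. The events $\{\tau_n<\infty\}$ increase to $H_1$, so it suffices to bound $\mathbb P(\{\tau_n<\infty\}\setminus H_2)$.

Condition on the past at $\tau=\tau_n<\infty$, and let $k$ be the least index with $Y_k(\tau)\ge2\lambda$. On $[\tau,\tau+r(\tau)]$ put
$$\tilde r(t)=\tau+r(\tau)-t,\qquad\tilde Y=X_k/(2^{-k}+\tilde r).$$
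Then $\tilde Y(\tau)\ge2\lambda$ and $\tilde Y\le2^kX_k$. Apply (6) with $F=\{k\}$ and with $\tilde r$, whose derivative is $-1$, in place of $r$. It shows that the drift of $e^{-2\tilde Y}$ is non-positive while $\tilde Y\ge M/2$. By optional stopping, the conditional probability that $\tilde Y$ falls to $\lambda$ by time $\tau+r(\tau)$ is at most $e^{-4\lambda}/e^{-2\lambda}=e^{-2\lambda}$. If it does not fall to $\lambda$, then $H_2$ occurs. ∎

## 3. *Uniform finiteness of linear functionals*

Let $K$ be compact and non-empty. We apply the lemmas with
$$[s,T]=[\min K-1,\ \max K+1],\qquad r(t)=\operatorname{dist}(t,K).$$
Then $r(s)=r(T)=1$, and $Y_k=2^kX_k$ on $K$. Integrating separately over $K$, the two end intervals and the gaps, we get
$$\int_s^T\frac{v\,dt}{1+v\,r(t)}=|K|v+2\log(1+v)+2\sum_j\log(1+\tfrac12\ell_jv).$$
Since $\log(1+x)\le2\log(1+x/2)\le2\log(1+x)$, it follows that
$$\Psi_K(2^k)\le\int_s^Tu_k\,dt\le2\Psi_K(2^k). \tag{7}$$

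**THEOREM 1.** *If $\int\Psi_K(|g|)\,d\alpha<\infty$ then, a.s.,*
$$\lim_{y\to\infty}\ \sup_{t\in K}\int_{\{|g|>y\}}|g|\,dP_t=0,$$
*and $t\mapsto\int g\,dP_t$ is finite and continuous on $K$.*

*Proof.* By (4), (7) and $u_k(s)\le1$, the bound in Lemma 1 tends to $0$ as $n\to\infty$. Thus $\sup_K\sum_{k\ge n}2^kX_k\to0$ in probability, and by monotonicity a.s. This is the first assertion. It shows that on $K$ the function $P_t(g)$ is the uniform limit of the continuous functions $P_t(g1_{\{|g|\le2^n\}})$. ∎

For the converse we use reversibility, because the nearest point of $K$ to a given time may lie in its past.

**THEOREM 2.** *If $\int\Psi_K(|g|)\,d\alpha=\infty$ then, a.s.,*
$$\limsup_{y\to\infty}\ y\,\sup_{t\in K}P_t(|g|>y)=\infty.$$

*Proof.* Let $S=\sup_k\sup_K2^kX_k$, and fix $\lambda\ge M/2$. The closed sets
$$D^\pm=\{t\in[s,T]:t\pm r(t)\in K\}$$
cover $[s,T]$. Let $H^\pm$ be the event that $Y_k(t)\ge2\lambda$ for some $k$ and some $t\in D^\pm$. By (4), (7) and Lemma 2, $\mathbb P(H^+\cup H^-)=1$.

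For $D=D^+$, the event $H_2$ of Lemma 3 implies $S>\lambda$. Hence
$$\mathbb P(H^+\cap\{S\le\lambda\})\le e^{-2\lambda}.$$
The process $\{P_{-t}\}$ has the same law as $\{P_t\}$. Applying the last inequality to that process and to the set $-K$ gives the same bound for $H^-$. Thus $\mathbb P(S\le\lambda)\le2e^{-2\lambda}$, and letting $\lambda\to\infty$ shows that $S=\infty$ a.s.

Each $2^kX_k$ is bounded, so $\limsup_k\sup_K2^kX_k=\infty$ a.s. The theorem follows because $X_k(t)\le P_t(|g|>2^{k-1})$ for $k\ge1$. ∎

Together these give our main result.

**THEOREM 3.** *Let $\{P_t\}$ be the stationary Fleming–Viot process with parameter $\alpha$, let $g$ be a real Borel function and let $K$ be a non-empty compact set. Then*
$$\sup_{t\in K}\int|g|\,dP_t$$
*is a.s. finite if $\int\Psi_K(|g|)\,d\alpha<\infty$, and a.s. infinite otherwise.*

*Proof.* Use Theorems 1 and 2 and the inequality $P_t(|g|)\ge yP_t(|g|>y)$. ∎

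Evaluating (3) gives the following examples.

| $K$ | Function which $\alpha$ must integrate |
|---|---|
| a point | $\log(1+\lvert g\rvert)$ |
| $\{0\}\cup\{2^{-j}:j\ge0\}$ | $\log^2(1+\lvert g\rvert)$ |
| the middle-third Cantor set | $\lvert g\rvert^{\log2/\log3}$ |
| any compact set of positive measure | $\lvert g\rvert$ |

The last line yields a dichotomy. If $\int|g|\,d\alpha<\infty$ then $\mathcal E$ is a.s. empty. Otherwise each $U_n$ a.s. meets every rational interval, and by Baire's theorem $\mathcal E$ is a.s. a dense $G_\delta$ set.

We end this section with the consequence for tail behaviour.

**COROLLARY 1.** *Let $\Xi=\mathbb R$, and let $g$ be positive, non-decreasing and unbounded. Then*
$$\limsup_{x\to\infty}\ g(x)\sup_{t\in K}P_t([x,\infty))$$
*is a.s. zero if $\int\Psi_K(g)\,d\alpha<\infty$, and a.s. infinite otherwise.*

*Proof.* Combine Theorems 1 and 2 with the inequalities
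$$g(x)P_t([x,\infty))\le\int_{\{g\ge g(x)\}}g\,dP_t,\qquad yP_t(g>y)\le\sup_{x:\,g(x)>y}g(x)P_t([x,\infty)).\qquad∎$$

Suppose that $Q=\alpha/M$ is non-atomic with support unbounded above. Take $g(x)=1/\phi(Q([x,\infty)))$, where $\phi$ is positive and non-decreasing on $(0,1]$ and $\phi(0+)=0$. The test becomes
$$\int_0^1\Psi_K(1/\phi(v))\,dv<\infty.$$
For a point this is the condition $\int_0^1|\log\phi|\,dv<\infty$ of Doss and Sellke [**6**], which allows tails far lighter than those of $Q$. For an interval it is $\int_0^1dv/\phi(v)<\infty$, which fails even for $\phi(v)=v$.

## 4. *The nature of the exceptional set*

The functional may be unbounded on $K$ and yet finite at each point of $K$, as can happen when $K$ is countable. Call a set *small* if it can be covered by countably many compact sets $K$ with $\int\Psi_K(|g|)\,d\alpha<\infty$.

**THEOREM 4.** *Let $A\subset\mathbb R$ be analytic (for example, Borel). If $A$ is small then $\mathcal E\cap A=\emptyset$ a.s. Otherwise $\mathcal E\cap A\ne\emptyset$ a.s.*

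*Proof.* The first assertion follows from Theorem 3. For the second we use a category argument as in [**13**] and [**14**], together with the following theorem of Solecki [**18**]. If an analytic subset of a Polish space cannot be covered by countably many members of a given family of closed sets, then it has a $G_\delta$ subset which cannot be so covered.

Let $A_0\subset A$ be a $G_\delta$ set which is not small. Let $O$ be the union of the bounded open rational intervals $I$ for which $A_0\cap I$ is small. Then $A_0\cap O$ is small, so $A_1=A_0\setminus O$ is a non-empty $G_\delta$ set.

Suppose that a bounded open rational interval $I$ meets $A_1$. Then $A_1\cap I$ is not small, for otherwise $A_0\cap I$ would be small and $I$ would lie in $O$. By Theorem 3, $G_t$ is a.s. unbounded on the closure of $A_1\cap I$. Each open set $U_n$ therefore meets this closure, and hence meets $A_1\cap I$.

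So a.s. every $U_n\cap A_1$ is open and dense in the Polish space $A_1$. By Baire's theorem $\mathcal E\cap A_1\ne\emptyset$. ∎

We turn to the size of $\mathcal E$. Let $h$ be continuous, concave and strictly increasing on $[0,\infty)$, with $h(0)=0$. Write $\mathcal H^h$ for the associated Hausdorff measure, and put
$$\Phi_h(v)=\int_0^1\frac v{1+vx}\,dh(x).$$
For $h(x)=x$ this is $\log(1+v)$. We need one more estimate.

**LEMMA 4.** *There is a constant $C$, depending only on $M$, such that for all $k$, all $s$ and $0<x\le1/8$,*
$$\mathbb P\big(X_k(t)\in[x,2x]\text{ for some }t\in[s,s+x]\big)\le Ca_k.$$

*Proof.* We may assume that $0<a_k<M$, since otherwise $X_k$ is identically $0$ or $1$. Then $X_k(t)$ has the Beta$(a_k,M-a_k)$ law. Since $\Gamma>1/2$ on $(0,\infty)$, its density at $z\le1/2$ is at most $8\Gamma(M)a_k/z$. Hence
$$p:=\mathbb P(X_k(t)\in[x/2,4x])\le8\Gamma(M)(\log8)\,a_k.$$

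Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[1,2]$ and vanishes outside $[1/2,4]$. By (2) the drift of $\chi(X_k/x)$ is bounded in absolute value by $C_1x^{-1}1\{X_k\in[x/2,4x]\}$, where $C_1$ depends only on $M$. Stop at the first visit of $X_k$ to $[x,2x]$ after $s$, or at $s+x$ if that is earlier. Taking expectations bounds the required probability by $p+C_1x^{-1}\cdot xp$. ∎

**THEOREM 5.** *Let $h$ be as above.*

(i) *If $\int\Phi_h(|g|)\,d\alpha=\infty$ then, a.s., $\mathcal H^h(\mathcal E\cap I)=\mathcal H^h(I)$ for every interval $I$.*

(ii) *If $\int\Phi_h(|g|)\,d\alpha<\infty$, and if for some constant $C_h$*
$$\sum_{m\ge0}h(2^{-m}x)\le C_h\,h(x)\qquad(0<x\le1), \tag{8}$$
*then $\mathcal H^h(\mathcal E)=0$ a.s.*

*Proof.* (i) We use the mass transference principle of Beresnevich and Velani [**2**, theorem 2], in the following form. Let $f$ be continuous and non-decreasing, with $f(0)=0$ and $f(x)/x$ monotone. Let $I_i\subset\mathbb R$ be closed intervals with radii $\rho_i\to0$. Suppose that Lebesgue-almost every point lies in infinitely many of the concentric intervals of radii $f(\rho_i)$. Then $\mathcal H^f(I\cap\limsup I_i)=\mathcal H^f(I)$ for every interval $I$.

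Multiplying $h$ by a constant, we may assume that $h(y)-h(x)\ge y-x$ for $0\le x\le y\le1$. Fix $s\in\mathbb R$ and $n\ge1$, and take
$$T=s+h(1/n),\qquad r(t)=h^{-1}(t-s).$$
This $r$ satisfies the Lipschitz condition of Section 2, $r(T)>0$, and
$$\int_s^Tu_k\,dt=\int_0^{1/n}\frac{2^k}{1+2^kx}\,dh(x)\ge\Phi_h(2^k)-nh(1).$$
So Lemma 2 applies. By Lemma 3 with $D=[s,T]$, for each $\lambda\ge\max(n,M/2)$ there is, with probability at least $1-e^{-2\lambda}$, a time $t\in[s,T]$ with $[t,t+r(t)]\subset U_\lambda\subset U_n$. Letting $\lambda\to\infty$, we find that a.s.
$$[s+h(R),\ s+h(R)+R]\subset U_n\quad\text{for some }R\in[0,1/n]. \tag{9}$$

Let $\mathcal I_n$ be the family of closed intervals contained in $U_n$ which have rational end-points and radius in $(0,1/n]$. If $I$ has radius $\rho$, let $I^*$ be the concentric closed interval of radius $6h(\rho)$. We claim that (9) implies $s\in I^*$ for some $I\in\mathcal I_n$.

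If $R=0$ this holds because $U_n$ is open. If $R>0$, choose $I$ inside the interval in (9) with radius $\rho\ge R/3$. By concavity, the distance from $s$ to its centre is at most
$$h(R)+R\le2h(R)\le6h(\rho),$$
which proves the claim.

By Fubini's theorem, a.s., for every $n$ the intervals $I^*$ with $I\in\mathcal I_n$ cover almost all of $\mathbb R$. For each $n$ choose finitely many members of $\mathcal I_n$ whose enlargements cover $[-n,n]$ apart from a set of measure at most $2^{-n}$. List all the chosen intervals as $I_1,I_2,\dots$. Their radii tend to $0$, and by the Borel–Cantelli lemma almost every point lies in infinitely many $I_i^*$. A point in infinitely many $I_i$ belongs to $U_n$ for arbitrarily large $n$, and hence to $\mathcal E$. The principle, with $f=6h$, now gives (i).

(ii) By stationarity it suffices to consider $\mathcal E\cap[0,1]$. For $m\ge3$, let $n_{km}$ be the number of closed dyadic subintervals of $[0,1]$ of length $2^{-m}$ during which $X_k$ visits $[2^{-m},2^{1-m}]$. By Lemma 4, $\mathbb En_{km}\le C2^ma_k$. Put
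$$L=\sum_{k\ge0}\sum_{m\ge3}\min(1,2^{k+1-m})\,h(2^{-m})\,n_{km}.$$
Then
$$\mathbb EL\le2C\sum_ka_k\sum_{m\ge0}2^{\min(k,m)}h(2^{-m}). \tag{10}$$

Integration by parts gives
$$\Phi_h(2^k)\ge\int_0^1\frac{h(x)}{(2^{-k}+x)^2}\,dx.$$
For $0\le m\le k$, the range $[2^{-m-1},2^{-m}]$ contributes at least $2^mh(2^{-m})/16$ to this integral. Hence $\sum_{m\le k}2^mh(2^{-m})\le16\Phi_h(2^k)$. By (8),
$$\sum_{m>k}2^kh(2^{-m})\le C_h2^kh(2^{-k})\le16C_h\Phi_h(2^k).$$
It follows from (4) and (10) that $L<\infty$ a.s.

Fix an outcome with $L<\infty$, and suppose that $\mathcal H^h(\mathcal E\cap[0,1])>0$. By Frostman's lemma for Borel sets (see Carleson [**4**, chapter II]), there are a constant $c$ and a probability measure $\nu$ carried by $\mathcal E\cap[0,1]$ such that $\nu(I)\le c\,h(|I|)$ for all intervals $I$. At any time at most three of the $X_k$ exceed $1/4$, and every other non-zero $X_k$ lies in $[2^{-m},2^{1-m}]$ for some $m\ge3$. Therefore
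$$\int\sum_k\min\{1,2^kX_k(t)\}\,\nu(dt)\le3+cL<\infty.$$
But the integrand is infinite at every point of $\mathcal E$. This contradiction proves (ii). ∎

We make no claim about (ii) for gauges which fail (8). The powers $h(x)=x^{1-q}$, $0<q<1$, satisfy (8), and for them $\Phi_h(v)/v^q$ has a finite positive limit as $v\to\infty$. This gives the following.

**COROLLARY 2.** *For $0<q<1$, the $(1-q)$-dimensional Hausdorff measure of $\mathcal E$ is a.s. zero if $\int|g|^q\,d\alpha<\infty$, and a.s. infinite otherwise. If $\int|g|\,d\alpha=\infty$ then, a.s.,*
$$\dim_H\mathcal E=1-\sup\Big\{q\in[0,1]:\int|g|^q\,d\alpha<\infty\Big\}.$$

For example, let $\alpha$ be a multiple of the Cauchy law and $g(x)=x$. The mean of $P_t$ exists a.s. at each fixed time, but it fails to exist on a dense uncountable set of times of Hausdorff dimension zero.

## 5. *The starting point*

Stationarity was convenient in the proofs, but the results do not depend on it.

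**THEOREM 6.** *Let $\{P_t:t\ge0\}$ be the Fleming–Viot process started from any $P_0\in\Pi(\Xi)$. Then Theorems 1–5 remain true when $\mathcal E$ and the sets $K$, $A$ and $I$ are restricted to $(0,\infty)$.*

*Proof.* It is enough to work on $[\eta,\infty)$ for each $\eta>0$. By the transition function of Ethier and Griffiths [**8**], the law of $P_\eta$ is a mixture of the laws $\Delta(\alpha+\delta_{x_1}+\dots+\delta_{x_n})$ with $n\ge0$ finite.

Let $\Lambda=\{k:a_k>0\}$. Then a.s. only finitely many of the $X_k(\eta)$ with $k\notin\Lambda$ are non-zero. For $k\notin\Lambda$, (2) shows that $X_k$ is a non-negative supermartingale, so it stays at zero once there.

Merge all the $B_k$ with $k\notin\Lambda$ into one fixed $B_{k_0}$ with $k_0\in\Lambda$. Let $\tilde X_k$, $k\in\Lambda$, be the masses of the resulting cells, and put $\tilde X_k=0$ for $k\notin\Lambda$. On $[\eta,\infty)$ the sequences $(X_k)$ and $(\tilde X_k)$ a.s. differ in only finitely many coordinates.

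By (2), $\tilde X$ is a Fleming–Viot process on the countable space $\Lambda$ with parameter $a=(a_k)$. Its law at time $\eta$ is a mixture of the laws $\Delta(a+\delta_{k_1}+\dots+\delta_{k_n})$. Every point of $\Lambda$ has positive mass, so by Bayes' formula each of these laws has a density with respect to $\Delta(a)$, proportional to $p\mapsto p_{k_1}\cdots p_{k_n}$. By the Markov property, the law of $\tilde X$ on $[\eta,\infty)$ is absolutely continuous with respect to that of the stationary process $(X_k)$.

The conclusions of Theorems 1–5 follow from almost sure properties of
$$\lim_n\sup_K\sum_{k\ge n}2^kX_k,\qquad\limsup_k\sup_K2^kX_k,\qquad\Big\{t:\sum_k2^kX_k(t)=\infty\Big\},$$
with continuity in Theorem 1 deduced as before. These properties pass to $\tilde X$ by absolute continuity. None of the three objects is altered by changing finitely many coordinates, so they pass to $X$ as well. ∎
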